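# Optimal KKT Rates for Distributed Optimization with Coupled Equality Constraints and Local Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a network minimize a sum of smooth convex costs over local convex sets, subject to $m$ coupled affine equalities. In one iteration, an agent may evaluate its cost and gradient once, project once, and send one message to each neighbor. Qiu and Lin state a rate of $o(1/k)$ for the squared KKT errors of this problem, and Halpern-type methods reach the order $1/k^2$. Under the assumptions of Qiu and Lin, we construct a deterministic algorithm whose squared stationarity error is $O(1/k^4)$ and whose constraint violation decays geometrically. The stationarity bound matches, up to an absolute constant, the lower bound for one agent with no constraints. The coupling and the network add only a term that is polylogarithmic in the accuracy, and only this term involves communication. It is independent of the dimension of the local variables, but exponential in $m$.

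## 1 Introduction

Economic dispatch, bandwidth sharing and task assignment all require agents to meet a few common balance equations at the least total cost, each within its own operating limits. In a distributed algorithm, an agent works only with its own data and talks only to its neighbors. We ask how much the coupling and the network must slow such an algorithm down.

One group of methods applies operator splitting to a dual consensus problem. Ref. [2] obtained the rate $o(1/k)$ for squared optimality residuals in this way. Qiu and Lin [1] proposed the Distributed Gradient-based Algorithm (DGA), which uses one gradient and one projection per iteration. Their Theorem 1 states that the squared Karush–Kuhn–Tucker (KKT) errors are $o(1/k)$ for smooth convex costs under Slater's condition. We use this only as a benchmark, because Example 1 shows that it fails for DGA as stated. Ref. [3] reports an $o(1/k)$ rate for a broader class of coupled problems.

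A second group uses acceleration. Halpern and fast Krasnosel'skiĭ–Mann iterations reduce the squared KKT errors to $O(1/k^2)$ and $o(1/k^2)$, respectively [4, 5]. This order is optimal among linear-span schemes built on linearized ADMM [6]. For objective accuracy $\varepsilon$, Ref. [7] needs only $O(\varepsilon^{-1/2})$ gradients, but $O(\varepsilon^{-1})$ inner steps. The accelerated decentralized methods of Refs. [8, 9] require the local constraints to be absent or affine. Their communication cost is multiplied by condition numbers of the graph and of the coupling.

A third group exploits the number $m$ of constraints. Xu [11] observed that the lower bounds of Ref. [10] need $m$ to grow with $k$. With cutting planes on the multiplier, he obtained a centralized complexity of $O(m\sqrt\kappa\,|\log\varepsilon|^3)$ on bounded domains, where $\kappa$ is the condition number. For convex costs, this becomes $m\varepsilon^{-1/2}$ times logarithmic factors. This is the closest earlier result, and related nested schemes appear in Ref. [12]. Ref. [13] avoids accurate inner solves, in a centralized model that does not count projections.

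We count gradients, projections and communication rounds together, and we remove all of these multiplicative factors. Let $l_f$ be the smoothness constant and $R$ a bound on the initial distance to a solution. The contributions are the following.

1. An $\varepsilon$-KKT point is found in $O(\sqrt{l_fR/\varepsilon})+\operatorname{polylog}(1/\varepsilon)$ iterations, with an absolute constant in the first term. Only $\operatorname{polylog}(1/\varepsilon)$ iterations use communication (Theorem 1).
2. Without knowing $R$ or a bound on the multipliers, the algorithm attains stationarity error $O(l_fR/k^2)$ and geometrically decaying infeasibility for all large $k$ (Theorem 2). The stationarity bound is optimal for every $m$ and every graph (Theorem 3).

These are complexity results. Unlike DGA, the algorithm has nested loops and uses function values and a spanning tree. Its polylogarithmic term has degree $O(m)$, and we do not claim that it is practical.

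The known ingredients are Nesterov's acceleration in the form of Ref. [14], centroid and shallow cuts [15–17], the shortened exponential-weight steps of Garg and Könemann [18], and increasing regularization for making gradients small [19, 20]. The new step is a reformulation in which the coupling becomes a maximum of finitely many *nonnegative* affine functions. The multiplier can then be updated rarely, without restarting the acceleration.

Section 2 states the problem, and Section 3 builds the algorithm. Section 4 proves the rates. Section 5 gives the lower bound and the counterexample, and Section 6 concludes.

**Notation:** The projection onto a set $X$ is $\mathcal P_X$, and its normal cone is $\mathcal N_X$. The norm $\|\cdot\|$ is Euclidean or spectral. From Section 3 on, $O(\cdot)$ hides only absolute constants.

## 2 Problem Formulation

### 2.1 Optimization Problem

For $n\ge2$ agents, consider
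$$\min_{x\in X}\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad r(x):=\sum_{i=1}^n(A_ix_i-d_i)=0. \tag{1}$$
Here $X=X_1\times\dots\times X_n$, each $X_i\subseteq\mathbb R^p$ is closed and convex, and the matrices $A_i\in\mathbb R^{m\times p}$ are not all zero. The assumptions are those of [1, Theorem 1].

**Assumption 1.** Every $f_i$ is convex and has an $l_f$-Lipschitz gradient on $\mathbb R^p$.

**Assumption 2.** Problem (1) has a solution $x^*$ and a feasible point in the relative interior of $X$.

Write
$$B=[A_1\ \cdots\ A_n],\quad \beta=\Big(\sum_i\|A_i\|^2\Big)^{1/2}\ge\|B\|,\quad G=\|\nabla f(x^*)\|,$$
and let $C$ be the feasible set. The KKT errors of $x\in X$ and a common multiplier $y\in\mathbb R^m$ are $\|r(x)\|$ and
$$\mathcal R(x,y)=\operatorname{dist}\big(0,\ \nabla f(x)+B^{\mathrm T}y+\mathcal N_X(x)\big).$$
Up to a step-size factor, the errors in [1] are their squares.

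Let $\mathcal S=\operatorname{span}r(X)$. There is an $\omega>0$ such that
$$\{e\in\mathcal S:\|e\|\le\omega\}\subseteq\{r(x):x\in X,\ \|x-x^*\|\le1\}. \tag{2}$$
Indeed, a short move from $x^*$ toward the Slater point gives a feasible relative interior point within distance $1/2$ of $x^*$. The map $r$ sends its relative neighborhoods onto neighborhoods of $0$ in $\mathcal S$.

### 2.2 Communication Model

The agents form a connected undirected graph of diameter $D$. In one *iteration*, agent $i$ may evaluate $(f_i,\nabla f_i)$ once, project once onto $X_i$, and send at most $m$ real numbers to each neighbor. Other local arithmetic is not counted.

The agents know $n$, $D$, $l_f$ and a breadth-first spanning tree. A *network sum* of local scalars or $m$-vectors, sent to the root and back, takes at most $2D$ iterations. One such sum gives $\beta$. All agents receive the same sums, so they can keep identical copies of all shared quantities, breaking ties by a common rule.

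## 3 Algorithm Development

The algorithm is an inexact proximal point method. Its subproblems are solved by a procedure that halves the distance to their solution.

**Accelerated steps.** Let $\Phi$ be convex and $L_\Phi$-smooth, and let $\Omega$ be closed and convex. Given a state $(a,u,\xi)$ with $a\ge0$, let $\alpha>0$ solve $L_\Phi\alpha^2=a+\alpha$, and set
$$a^+=a+\alpha,\quad \xi^+=\mathcal P_\Omega\Big(\xi-\alpha\nabla\Phi\Big(\frac{au+\alpha\xi}{a^+}\Big)\Big),\quad u^+=\frac{au+\alpha\xi^+}{a^+}. \tag{3}$$
A *run from* $v$ starts at $(0,v,v)$ and outputs its last $u$. In every use below, $\Phi$ and $\Omega$ separate over the agents, so (3) needs no communication.

**The halving procedure.** Let $F=f+\frac\sigma2\|\cdot-w\|^2$, where $w$ is a given center and $0<\sigma\le l_f$. Let $x^\sharp$ minimize $F$ over $C$. Put $L=2l_f$, $\kappa=L/\sigma$ and $\mathcal L(x,y)=F(x)+\langle y,r(x)\rangle$. Progress is measured in the metric
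$$d_\sigma(x,x')=\Big(\|x-x'\|^2+\frac{\|\nabla f(x)-\nabla f(x')\|^2}{l_f\sigma}\Big)^{1/2}.$$

The procedure receives a point $x^\circ$, a bound $\rho$ on $d_\sigma(x^\circ,x^\sharp)$, and a multiplier bound $Y$. It sets $g^\circ=\nabla F(x^\circ)$ and
$$\begin{gathered}\Lambda_0=\ln\Big(12m\Big(1+\frac{\beta Y}{\sigma\rho}\Big)\Big),\quad J=\lceil7m\Lambda_0\rceil,\quad b=(m+1)J,\quad M=b^{10m},\\ P=(M\ln(2\kappa))^2,\quad \delta=\sigma\rho^2,\quad \Delta=5P^2\delta.\end{gathered}$$
Steps 1 and 2 below make many short runs at low accuracy. Step 3 makes one long run.

*Step 1: candidate multipliers.* Let $K_0\subset\mathbb R^m$ be the cube centered at $0$ with half-width $Y+\sigma\rho/\beta$. For $t=0,\dots,J-1$, do the following.

- Let $v_0,\dots,v_m$ be the vertices of a simplex of largest volume in $K_t$, and let $\bar v$ be the centroid of $K_t$. Put $\pi_l=(m\bar v+v_l)/(m+1)$.
- Record as *candidates* all points $v_0+\sum_{l=1}^m s_l(v_l-v_0)$ with $s\in b^{-8}\mathbb Z^m\cap[-1,1]^m$.
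- For each $l$, obtain $u_l$ by a run of $\lceil\sqrt{2\kappa}/b\rceil$ steps from $x^\circ$, with $\Phi=\mathcal L(\cdot,\pi_l)$, $L_\Phi=L$ and $\Omega=X$.
- For the $l$ that minimizes $\mathcal L(u_l,\pi_l)$, set $K_{t+1}=\{y\in K_t:\langle r(u_l),y-\pi_l\rangle\ge0\}$. If $r(u_l)=0$, use any nonzero normal instead.

This produces at most $J(2b^8+1)^m\le M$ candidates $y_j$.

*Step 2: affine minorants.* For each candidate $y=y_j$, define
$$\begin{aligned}E(x)={}&F(x)+\frac{P\sigma}2\|x-x^\circ\|^2\\&+\min_{z\in X}\Big\{\langle g^\circ,z-x\rangle+\langle y,r(z)\rangle+\frac L{2P}\|z-x\|^2\Big\}.\end{aligned}$$
The minimum is attained at $z(x)=\mathcal P_X\big(x-\frac PL(g^\circ+B^{\mathrm T}y)\big)$. With $g(x)=g^\circ+\frac LP(z(x)-x)$, we have
$$\nabla E(x)=\nabla F(x)-g(x)+P\sigma(x-x^\circ). \tag{4}$$
The function $E$ is $P\sigma$-strongly convex and $\chi P\sigma$-smooth, where $\chi=1+2\kappa/P$.

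Starting from $x^\circ$, make $\lceil\log_2(2\chi)\rceil$ unconstrained runs on $E$. Each has $\lceil4\sqrt\chi\rceil$ steps and starts from the preceding output. Call the result $x^j$, and put $z^j=z(x^j)$ and $g^j=g(x^j)$. Agent $i$ forms
$$\ell_{j,i}(x_i)=F_i(x_i^j)+\langle g_i^j,x_i-x_i^j\rangle-\frac{\|\nabla F_i(x_i^j)-g_i^j\|^2}{2\sigma},$$
where $F_i$ is its summand of $F$. Let $\ell_j=\sum_i\ell_{j,i}$. The network computes $\nu_j=\ell_j(z^j)+\langle y_j,r(z^j)\rangle$. Relabel the candidates so that $\nu_1$ is largest, and keep the set $\mathcal J=\{j:\nu_j\ge\nu_1-\Delta\}$.

*Step 3: one accelerated run with slowly changing weights.* Agent $i$ forms the affine map $H_i=(\ell_{j,i}-\ell_{1,i})_{j\in\mathcal J}$. Let $U_i$ be a square orthogonal matrix of left singular vectors of its linear part, and set
$$Z_i=\{x_i:\|U_i^{\mathrm T}H_i(x_i)\|_\infty\le2\sqrt M\Delta\}.$$
This is an intersection of slabs with mutually orthogonal normals, so its projection is computed by clipping. If invalid inputs make $Z_i$ empty, it is replaced by $\mathbb R^p$.

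For $u=(x,z)$ and $\Omega=(Z_1\times\dots\times Z_n)\times X$, define
$$\begin{aligned}\varphi(u)&=F(x)-\ell_1(x)+32L\|z-x\|^2,\\ q_j(u)&=\big[\ell_1(x)-\ell_j(x)+2nM\Delta\big]+\big[\ell_j(z)+\langle y_j,r(z)\rangle-\nu_1+\Delta\big].\end{aligned}$$
The function $\varphi$ is $129L$-smooth, and each $q_j$ is affine. Set
$$\gamma=\frac{\delta}{256nM\Delta},\qquad \tau=\frac{2\rho^2}{\ln(2M)},\qquad Q=\frac{6M\ln(2M)}{\gamma^2}.$$
To a state $(a,u,\xi)$ we attach the vector $V=(a\,q_j(u))_{j\in\mathcal J}$. Start with $a=0$ and $u=\xi=(x^\circ,x^\circ)$. While $a<256/\sigma$, execute the following *block*.

- Let $\lambda$ be the probability vector with $\lambda_j\propto\exp(V_j/\tau)$.
- From the current state, take $\lceil\sqrt\kappa/Q\rceil$ steps (3) with $\Phi=\varphi+\sum_j\lambda_jq_j$ and $L_\Phi=129L$. Call the result $(a',u',\xi')$, and compute its vector $V'$ by network sums.
- With $\theta=\min\{1,\gamma\tau/\|V'-V\|_\infty\}$, replace $(a,au,\xi)$ by $(1-\theta)(a,au,\xi)+\theta(a',a'u',\xi')$. This replaces $V$ by $V+\theta(V'-V)$.

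The procedure returns the $x$-part of the final $u$.

**The outer loop.** The regularization first decreases and then increases. A final search over the multiplier enforces the coupled constraint.

> **Algorithm 1**
>
> **Input:** $x^0\in X$, positive numbers $\hat R,Y,\eta$, and $N=2^S$ with an integer $S\ge0$.
>
> 1. Set $\varepsilon=l_f\hat R/N^2$ and $w^{-S}=x^0$.
> 2. For $s=-S,\dots,S$, put $\sigma_s=4^{|s|}l_f/N^2$ and $R_s=4^{-\max\{s,0\}}\hat R$. Apply the halving procedure $|s|+7$ times to $f+\frac{\sigma_s}2\|\cdot-w^s\|^2$. Start at $w^s$ with $\rho=8R_s$, and halve $\rho$ after each call. Call the result $w^{s+1}$.
> 3. Set $w=w^{S+1}$, and let $K$ be the cube centered at $0$ with half-width $Y+\varepsilon/\beta$.
> 4. Let $y$ be the centroid of $K$, and let $x=\mathcal P_X\big(w-(\nabla f(w)+B^{\mathrm T}y)/l_f\big)$.
> 5. If $l_f\|x-w\|\le3\varepsilon$ and $\|r(x)\|\le\eta$, **return** $(x,y)$. Otherwise replace $K$ by $\{y'\in K:\langle r(x),y'-y\rangle\ge0\}$ and go to line 4.

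## 4 Convergence Analysis

We use Grünbaum's theorem [16]: a closed half-space containing the centroid of a convex body contains at least the fraction $1/\mathrm e$ of its volume. We also use the standard inequality
$$f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\ge\frac{\|\nabla f(x)-\nabla f(x')\|^2}{2l_f}. \tag{5}$$
It implies that $\nabla f$ is $1/l_f$-cocoercive and that $I-\nabla f/l_f$ is nonexpansive. The first two lemmas are also standard.

**Lemma 1.** *Let $\hat x$ minimize a differentiable convex function $\Phi$ over $C$. Then $\hat x$ minimizes $\Phi+\langle y,r(\cdot)\rangle$ over $X$ for some $y$ with $\|y\|\le\|\nabla\Phi(\hat x)\|(1+\|\hat x-x^*\|)/\omega$.*

**Proof.** A multiplier exists because the constraints are affine and hold at a relative interior point of $X$ [22, Theorem 28.2]. We may replace it by its projection onto $\mathcal S$. If $y\ne0$, use (2) to find $x'\in X$ with $\|x'-x^*\|\le1$ and $r(x')=-\omega y/\|y\|$. Then
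$$0\le\langle\nabla\Phi(\hat x)+B^{\mathrm T}y,x'-\hat x\rangle=\langle\nabla\Phi(\hat x),x'-\hat x\rangle-\omega\|y\|.\qquad\square$$

**Lemma 2.** *For every $v\in\Omega$, step (3) does not increase $a(\Phi(u)-\Phi(v))+\frac12\|\xi-v\|^2$. It increases $\sqrt a$ by at least $1/(2\sqrt{L_\Phi})$. Hence a run of $T$ steps from $v^0$ gives*
$$\Phi(u)-\Phi(v)\le2L_\Phi\|v^0-v\|^2/T^2. \tag{6}$$

**Proof.** Let $\ell\le\Phi$ be the linearization at the point where (3) evaluates the gradient. Smoothness and then the projection inequality give
$$\begin{aligned}a^+\Phi(u^+)&\le a\ell(u)+\alpha\ell(\xi^+)+\tfrac12\|\xi^+-\xi\|^2\\&\le a\Phi(u)+\alpha\Phi(v)+\tfrac12\|\xi-v\|^2-\tfrac12\|\xi^+-v\|^2.\end{aligned}$$
Also, $\sqrt{a^+}-\sqrt a\ge\alpha/(2\sqrt{a^+})=1/(2\sqrt{L_\Phi})$. $\square$

### 4.1 Contraction of the Halving Procedure

Throughout this subsection, assume that the inputs are *valid*: $d_\sigma(x^\circ,x^\sharp)\le\rho$, and $x^\sharp$ has a multiplier $y^\sharp$ with $\|y^\sharp\|\le Y$.

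Let $x_y$ minimize $\mathcal L(\cdot,y)$ over $X$. Put $g_y=\nabla F(x_y)$, $F^\sharp=F(x^\sharp)$ and $\operatorname{gap}(y)=F^\sharp-\mathcal L(x_y,y)$. The function $\operatorname{gap}$ is convex and nonnegative. By (5) and the optimality condition $\langle g_y+B^{\mathrm T}y,z-x_y\rangle\ge0$,
$$F(x)+\langle g_y,z-x\rangle+\langle y,r(z)\rangle\ge F^\sharp-\operatorname{gap}(y)+\frac\sigma2d_\sigma(x,x_y)^2 \tag{7}$$
for all $x\in\mathbb R^{np}$ and $z\in X$. Taking $x=z=x^\sharp$ gives
$$\frac\sigma2d_\sigma(x^\sharp,x_y)^2\le\operatorname{gap}(y). \tag{8}$$

Call $y$ *good* if $\operatorname{gap}(y)\le\delta/128$. The Cauchy–Schwarz inequality gives $\|\nabla F(x)-\nabla F(x')\|^2\le L\sigma\,d_\sigma(x,x')^2$. Thus a good $y$ satisfies
$$d_\sigma(x^\sharp,x_y)\le\frac\rho8,\qquad \|x^\circ-x_y\|^2\le\frac{81}{64}\rho^2,\qquad \|g^\circ-g_y\|^2\le\frac{81}{64}L\delta. \tag{9}$$

**Lemma 3.** *Step 1 records a good candidate.*

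**Proof.** For $x\in X$, strong convexity gives
$$\mathcal L(x,y)\ge F^\sharp+\frac\sigma2\|x-x^\sharp\|^2-\beta\|y-y^\sharp\|\,\|x-x^\sharp\|.$$
Hence $\operatorname{gap}(y)\le\beta^2\|y-y^\sharp\|^2/(2\sigma)$. In particular, $\operatorname{gap}\le\delta/256$ on the cube with center $y^\sharp$ and half-width $\sigma\rho/(12m\beta)$. This cube lies in $K_0$ and has volume $\mathrm e^{-m\Lambda_0}\operatorname{vol}K_0$.

The point $\pi_l$ is the centroid of $(mK_t+v_l)/(m+1)$, a subset of $K_t$ with volume at least $\operatorname{vol}K_t/\mathrm e$. By Grünbaum's theorem, each cut removes at least the fraction $\mathrm e^{-2}$ of $K_t$. Since $1-\mathrm e^{-2}<\mathrm e^{-1/7}$, we get $\operatorname{vol}K_J<\mathrm e^{-m\Lambda_0}\operatorname{vol}K_0$. So for some $t$ there is a point $y'\in K_t\setminus K_{t+1}$ with $\operatorname{gap}(y')\le\delta/256$.

Fix this $t$. The index $l$ used for the cut satisfies
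$$\mathcal L(u_l,\pi_l)\ge\mathcal L(u_l,y')\ge F^\sharp-\delta.$$
That index has the smallest value, so $\mathcal L(u_l,\pi_l)\ge F^\sharp-\delta$ holds for every $l$.

For $\pi=\pi_l$, apply (6) with $v=x^\sharp+\vartheta(x_\pi-x^\sharp)$ and $\vartheta=1/(8b^2)$. Convexity and (8) yield
$$F^\sharp-\delta\le F^\sharp-\vartheta\operatorname{gap}(\pi)+b^2\big(2\delta+4\vartheta^2\operatorname{gap}(\pi)\big).$$
Therefore $\operatorname{gap}(\pi_l)\le48b^4\delta$ for every $l$.

Let $\vartheta'=1/(12288b^4)$. By convexity, the simplex
$$(1-\vartheta')y'+\vartheta'\operatorname{conv}\{\pi_0,\dots,\pi_m\}\subseteq K_t$$
consists of good points. Consider the coordinates $s$ of Step 1. Replacing $v_l$ by a point with coordinates $s$ multiplies the volume of the largest simplex by $|s_l|$, so $K_t\subseteq[-1,1]^m$ in these coordinates. The simplex of good points is a translate of the standard simplex scaled by $\vartheta'/(m+1)$. It therefore contains an axis-parallel cube of side $\vartheta'/(m(m+1))$. This side is at least $b^{-8}$, because $b\ge\max\{36,m(m+1)\}$. The cube thus contains a grid point. $\square$

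**Lemma 4.** *If $y=y_j$ is good, then $\|g^j-g_y\|^2\le4L\delta$ and $\nu_j\ge F^\sharp-\Delta$.*

**Proof.** Write $\psi=F^\sharp-\operatorname{gap}(y)$. The choice $x=z=x_y$ shows that $\min E\le\psi+\frac{P\sigma}2\|x_y-x^\circ\|^2$. On the other hand, (7) and $z(x)-x=\frac PL(g(x)-g^\circ)$ give
$$E(x)\ge\psi+\frac P{2L}\big(\|g(x)-g_y\|^2-\|g^\circ-g_y\|^2\big)+\frac{P\sigma}2\|x-x^\circ\|^2.$$
By (9), every $x$ with $E(x)\le\min E+P\delta/2$ therefore satisfies
$$\frac{\|g(x)-g_y\|^2}{L\sigma}+\|x-x^\circ\|^2\le\Big(\frac{81}{32}+1\Big)\rho^2\le4\rho^2. \tag{10}$$

In particular, the minimizer of $E$ is within $2\rho$ of $x^\circ$. By (6) and strong convexity, each run in Step 2 halves the distance to it. So $x^j$ is within $\rho/\chi$ of it, and $\|\nabla E(x^j)\|\le P\sigma\rho$. Strong convexity then gives $E(x^j)\le\min E+P\delta/2$. Thus (10) holds at $x^j$, which proves the first claim.

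By (4) and (10), $\|\nabla F(x^j)-g^j\|\le3P\sigma\rho$. Using (7) once more,
$$\begin{aligned}\nu_j&\ge\psi+\frac PL\langle g^j-g_y,g^j-g^\circ\rangle-\frac92P^2\delta\\&\ge F^\sharp-\frac\delta{128}-\frac P{4L}\|g^\circ-g_y\|^2-\frac92P^2\delta\ \ge\ F^\sharp-5P^2\delta.\qquad\square\end{aligned}$$

**Lemma 5.** *The functions $\varphi$ and $q_j$, $j\in\mathcal J$, are nonnegative on $\Omega$. The point $u^\sharp=(x^\sharp,x^\sharp)$ lies in $\Omega$, and $\mathcal J$ contains every good candidate. Moreover,*
$$\varphi(u)+q_j(u)=F(x)+\langle g^j,z-x\rangle+\langle y_j,r(z)\rangle+32L\|z-x\|^2-F^\sharp+\Theta, \tag{11}$$
*where $\Theta$ does not depend on $j$ and $0\le\Theta\le\delta/(64\gamma)$.*

**Proof.** For every candidate, strong convexity gives $\ell_{j,i}\le F_i$. In particular, $\varphi\ge0$. The projection defining $z^j$ gives $-(g^j+B^{\mathrm T}y_j)\in\mathcal N_X(z^j)$, so
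$$\ell_j(z)+\langle y_j,r(z)\rangle\ge\nu_j\qquad\text{for all }z\in X. \tag{12}$$
At $z=x^\sharp$, this yields $\nu_j\le\ell_j(x^\sharp)\le F^\sharp$. By Lemmas 3 and 4, $\nu_1\ge F^\sharp-\Delta$, and all good candidates are kept.

For $j\in\mathcal J$, the nonnegative numbers $F_i(x_i^\sharp)-\ell_{j,i}(x_i^\sharp)$ have sum at most $F^\sharp-\nu_j\le2\Delta$. Hence $\|H_i(x_i^\sharp)\|_\infty\le2\Delta$, which implies $x_i^\sharp\in Z_i$.

On $Z_i$ we have $\|H_i\|_\infty\le\|U_i^{\mathrm T}H_i\|\le2M\Delta$. So the first bracket in $q_j$ is nonnegative on $\Omega$. The second is nonnegative by (12).

Finally, (11) holds with $\Theta=F^\sharp-\nu_1+(2nM+1)\Delta$. This lies between $0$ and $4nM\Delta=\delta/(64\gamma)$. $\square$

Nonnegativity makes $V$ increase monotonically. This limits the number of shortened blocks, which is the key to the next lemma.

**Lemma 6.** *The halving procedure returns $x$ with $d_\sigma(x,x^\sharp)\le\rho/2$. It takes $O(\sqrt\kappa+\Gamma_0)$ iterations, of which $O(\Gamma_0)$ use communication, where $\Gamma_0=n^2DM^{13}\ln^8(2\kappa)$.*

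**Proof.** Each step (3) adds $\alpha q_j(\xi^+)\ge0$ to $a\,q_j(u)$. Thus the increments of $V$ over a block lie in $[0,\gamma\tau]$. Mark the state after a block by $+$.

By (11), $\Phi(u^\sharp)=\Theta$ for every $\lambda$. Lemma 2 and the convexity of $\varphi$ and $\|\cdot\|^2$ give
$$a^+\varphi(u^+)+\langle\lambda,V^+-V\rangle+\tfrac12\|\xi^+-u^\sharp\|^2\le a\varphi(u)+(a^+-a)\Theta+\tfrac12\|\xi-u^\sharp\|^2.$$
Let $\Psi(V)=\tau\ln\sum_j\exp(V_j/\tau)$. Since $\mathrm e^t\le1+(1+\gamma)t$ on $[0,\gamma]$,
$$\Psi(V^+)-\Psi(V)\le(1+\gamma)\langle\lambda,V^+-V\rangle.$$
Sum over the blocks, and use $\varphi\ge0$, $\Psi(V)\ge\max_jV_j$, $\Psi(0)\le2\rho^2$ and $\|x^\circ-x^\sharp\|\le\rho$. After every block,
$$a\varphi(u)+\max_jV_j\le(1+\gamma)a\Theta+4\rho^2. \tag{13}$$

*Cost.* While $a<256/\sigma$, inequality (13) gives $\sum_jV_j\le12M\rho^2/\gamma$. A block with $\theta<1$ increases this sum by at least $\gamma\tau$. So at most $Q$ such blocks end with $a<256/\sigma$.

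A block with $\theta=1$ increases $\sqrt a$ by at least $\sqrt\kappa/(2Q\sqrt{129L})$, and no block decreases $a$. So at most $32\sqrt{129}\,Q$ such blocks end with $a<256/\sigma$.

Step 3 therefore has $O(Q)$ blocks. They take $O(\sqrt\kappa+Q)$ accelerated steps and $O(QMD)=O(\Gamma_0)$ communication rounds. Step 1 takes $O(\sqrt\kappa+b)$ local iterations and $O(bD)$ rounds. Step 2 takes $O(MD)$ rounds and, by the choice of $P$,
$$O\big(M\sqrt\chi\,\ln(2\kappa)\big)=O\big(\sqrt\kappa+M\ln(2\kappa)\big)$$
local iterations.

*Accuracy.* At termination, (13) gives
$$\varphi(u)+q_j(u)\le\Theta+\gamma\Theta+\delta/64\le\Theta+\delta/32$$
for every $j\in\mathcal J$. Take a good $y=y_j$. By (11), (7) and Lemma 4,
$$\begin{aligned}\frac\sigma2d_\sigma(x,x_y)^2&\le\frac\delta{32}+\frac\delta{128}-\langle g^j-g_y,z-x\rangle-32L\|z-x\|^2\\&\le\frac{5\delta}{128}+\frac{\|g^j-g_y\|^2}{128L}\le\frac{9\delta}{128}.\end{aligned}$$
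Hence $d_\sigma(x,x_y)\le3\rho/8$, and (9) completes the proof. $\square$

### 4.2 Optimal Convergence Rate

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*
$$\hat R\ge\|x^0-x^*\|,\qquad Y\ge(G+5l_f\hat R)(1+2\hat R)/\omega. \tag{14}$$
*Then Algorithm 1 returns $x\in X$ and a common multiplier $y$ with*
$$\mathcal R(x,y)\le3\varepsilon,\qquad\|r(x)\|\le\eta.$$
*It takes at most $c_1\big(\sqrt{l_f\hat R/\varepsilon}+\Gamma\big)$ iterations, of which at most $c_1\Gamma$ use communication. Here $c_1$ is an absolute integer constant, and*
$$\Gamma=n^2D(m\Lambda)^{c_1m}+mD\ln\Big(2+\frac{\beta\varepsilon}{l_f\eta}\Big),\qquad \Lambda=\ln\Big(100mN\Big(1+\frac{\beta Y}\varepsilon\Big)\Big).$$

**Proof.** Let $h$ be the sum of $f$ and the indicator function of $C$, and let $T_s$ be the proximal map of $h/\sigma_s$. Both $T_s$ and $I-T_s$ are nonexpansive, and $T_sx^*=x^*$. Put
$$\hat w^s=T_sw^s,\qquad v^s=\sigma_s(w^s-\hat w^s)\in\partial h(\hat w^s),\qquad e_s=2^{-|s|-4}R_s.$$

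*The proximal stages.* We prove by induction that $d_{\sigma_s}(w^{s+1},\hat w^s)\le e_s$. By Lemma 6, it suffices to show that the first call of stage $s$ has valid inputs. Assume the claim for all earlier stages. Then
$$\|\hat w^s-x^*\|\le\|w^s-x^*\|\le\hat R+\sum_{t<s}e_t\le\tfrac{19}{16}\hat R. \tag{15}$$

For $s\le0$, we have $\|w^s-\hat w^s\|\le\|w^s-x^*\|$. In particular, $\|v^0\|\le\frac{19}{16}\varepsilon$. For $s\ge1$, the identity $\hat w^{s-1}=T_s(\hat w^{s-1}+v^{s-1}/\sigma_s)$ gives $\sigma_s\|(I-T_s)\hat w^{s-1}\|\le\|v^{s-1}\|$. Hence
$$\|v^s\|\le\|v^{s-1}\|+\sigma_se_{s-1}=\|v^{s-1}\|+2^{-s-1}\varepsilon.$$
Since $\sigma_sR_s=\varepsilon$ for $s\ge0$, both cases yield
$$\|w^s-\hat w^s\|\le2R_s,\qquad\|v^s\|\le2\sigma_sR_s. \tag{16}$$

At $\hat w^s$, the gradient of the stage objective is $\nabla f(\hat w^s)-v^s$, whose norm is at most $G+4l_f\hat R$. By Lemma 1, (14) and (15), there is a multiplier of norm at most $Y$.

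It remains to show that $d_{\sigma_s}(w^s,\hat w^s)\le8R_s$. For $s=-S$, this follows from (16) and $\sigma_s=l_f$. For $s>-S$, we have
$$e_{s-1}\le R_s/4,\qquad \sigma_{s-1}R_{s-1}\le4\sigma_sR_s,\qquad d_{\sigma_s}\le2d_{\sigma_{s-1}}.$$
Thus $\|\hat w^s-\hat w^{s-1}\|\le\frac94R_s$ and $\|v^s-v^{s-1}\|\le10\sigma_sR_s$. Cocoercivity and the monotonicity of $\mathcal N_C$ give
$$\frac{\|\nabla f(\hat w^s)-\nabla f(\hat w^{s-1})\|^2}{l_f}\le\langle v^s-v^{s-1},\hat w^s-\hat w^{s-1}\rangle\le\frac{45}2\sigma_sR_s^2.$$
Hence $d_{\sigma_s}(\hat w^{s-1},\hat w^s)\le6R_s$, and $d_{\sigma_s}(w^s,\hat w^s)\le2e_{s-1}+6R_s\le8R_s$. This completes the induction.

In stage $s$, we have $\kappa=2N^24^{-|s|}$. The terms $\sqrt\kappa$ in Lemma 6 therefore sum to
$$\sum_s(|s|+7)\sqrt2\,N2^{-|s|}=O(N),\qquad N=\sqrt{l_f\hat R/\varepsilon}.$$
There are $O(\Lambda^2)$ calls. Each has $\sigma\rho\ge\varepsilon/(8N)$, so $\Lambda_0\le\Lambda$ and $b\le(m\Lambda)^4$. Also $\ln(2\kappa)\le2\Lambda$. The terms $\Gamma_0$ thus sum to at most $n^2D(m\Lambda)^{O(m)}$.

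*The final search.* Let $\hat x=\mathcal P_C(w-\nabla f(w)/l_f)$. We have
$$\hat w^S=\mathcal P_C\big(\hat w^S-(\nabla f(\hat w^S)-v^S)/l_f\big),\qquad \|w-\hat w^S\|\le\frac{\varepsilon}{16l_f}.$$
Nonexpansiveness and (16) give $l_f\|\hat x-w\|\le\frac{17}8\varepsilon$. As in (15), we also have $\|\hat x-x^*\|\le\|w-x^*\|\le2\hat R$.

Apply Lemma 1 to $\langle\nabla f(w),\cdot\rangle+\frac{l_f}2\|\cdot-w\|^2$, whose gradient at $\hat x$ has norm at most $G+5l_f\hat R$. This gives $\hat y$ with $\|\hat y\|\le Y$ for which the formula in line 4 produces $\hat x$.

Let $\zeta=\min\{\varepsilon/(2l_f),\eta/\beta\}$. If the test in line 5 fails, then $\|x-\hat x\|>\zeta$. Firm nonexpansiveness of $\mathcal P_X$ gives
$$\langle r(x),\hat y-y\rangle\ge l_f\|x-\hat x\|^2,$$
while $\|r(x)\|\le\beta\|x-\hat x\|$. So $r(x)\ne0$, and the cut keeps the ball of radius $l_f\zeta/\beta$ around $\hat y$. This ball lies in the initial cube. By Grünbaum's theorem, the number of cuts is at most
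$$3m\ln\frac{m(\beta Y+\varepsilon)}{l_f\zeta}\le3m\Big(\Lambda+\ln\Big(2+\frac{\beta\varepsilon}{l_f\eta}\Big)\Big).$$
Each takes $O(D)$ iterations.

*The residual.* Line 4 implies
$$l_f(w-x)-\nabla f(w)+\nabla f(x)\in\nabla f(x)+B^{\mathrm T}y+\mathcal N_X(x).$$
The left side has norm at most $l_f\|w-x\|$. Thus every returned pair satisfies the two error bounds, whether or not (14) holds. $\square$

This last observation removes the need to know $\hat R$ and $Y$.

> **Algorithm 2**
>
> **Input:** $x^0\in X$ and any $R_0>0$.
>
> In epoch $j=1,2,\dots$, try $t=0,1,\dots$ in turn. Trial $t$ runs Algorithm 1 from $x^0$ with
> $$\hat R=4^tR_0,\qquad N=2^{t+j},\qquad Y=N^5,\qquad \eta=\exp\big(-2^j/(mD)\big),$$
> and is interrupted after $3c_1N$ iterations. The epoch ends when a trial returns a pair.
>
> The iterate $(x^k,y^k)$ is the last pair returned within the first $k$ iterations, or $(x^0,0)$ if there is none.

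The counter $k$ includes all iterations of all inner loops and interrupted trials.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $R=\max\{R_0,\|x^0-x^*\|\}$. Algorithm 2 keeps $x^k\in X$, and for all $k\ge k_0$,*
$$\mathcal R(x^k,y^k)\le\frac{c\,l_fR}{k^2},\qquad \Big\|\sum_{i=1}^n(A_ix_i^k-d_i)\Big\|\le\exp\Big(-\frac{k\sqrt{R_0/R}}{c\,mD}\Big).$$
*The constant $c$ is absolute. The index $k_0$ depends only on $m,n,l_f,\beta,G,\omega,R_0$ and $R$, and not on $p$. In particular, both squared KKT errors decay at least as fast as $1/k^4$.*

**Proof.** Every trial of epoch $j$ has
$$\varepsilon=l_fR_04^{-j}\in[l_fR_0/N^2,\ l_fR_0],\qquad \hat R\le N^2R_0.$$
The bound on $Y$ required in (14) therefore grows at most like $N^4$. Also, $\Gamma$ is at most $2^j\le N$ plus a polynomial in $\ln N$. So there is an $N_0\ge2$, depending only on the listed quantities, such that every trial with $N\ge N_0$ and $\hat R\ge R$ returns before it is interrupted.

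Let $t_0=\lceil\log_4(R/R_0)\rceil$. Epoch $j$ ends with $N\le\max\{2N_0,2^{j+t_0}\}$, and its length is at most $6c_1$ times this bound. With $k_1=12c_1N_0\log_2(2N_0)$, the first $j$ epochs thus take at most
$$k_1+24c_12^j\sqrt{R/R_0}$$
iterations.

Put $k_0=\max\{2k_1,192c_1\sqrt{R/R_0}\}$. Suppose that exactly $j$ epochs have ended by time $k\ge k_0$. Since epoch $j+1$ has not ended,
$$2^j\ge\frac{k\sqrt{R_0/R}}{96c_1}\ge2.$$
The pair returned in epoch $j$ satisfies $\mathcal R\le3l_fR_04^{-j}$ and $\|r\|\le\exp(-2^j/(mD))$. Both claims follow with $c=3(96c_1)^2$. $\square$

## 5 Analytical Examples

We report no simulations and give two exact constructions instead. The first transfers Nemirovski's lower bound for unconstrained quadratics [21] to problem (1).

**Theorem 3.** *Fix the graph, $m$, $l_f$, $R$ and $k$, and let $p\ge m+2k+2$. For every deterministic algorithm in the model of Section 2.2 started at $x^0=0$, there is an instance satisfying Assumptions 1 and 2, with $\|x^*\|=R$, $G=0$, $\omega=1$ and $\beta=\sqrt n$, on which*
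$$\mathcal R(x^k,y^k)\ge\frac{l_fR}{4(k+1)^2}.$$

**Proof.** Take $X_i=\mathbb R^p$, $A_i=[I_m\ \ 0]$ and $d_i=0$ for all $i$, and $f_i=0$ for $i\ge2$. Let $q=k+1$. For orthonormal vectors $\mathbf e_1,\dots,\mathbf e_q\in\ker A_1$, set
$$f_1(x_1)=\frac{l_f}8\sum_{t=1}^q(s_t-s_{t-1})^2,\qquad s_0=\frac R{\sqrt q},\qquad s_t=\langle\mathbf e_t,x_1\rangle.$$
This function is convex and $l_f$-smooth. A solution is given by $x_1^*=s_0\sum_t\mathbf e_t$ and $x_i^*=0$ for $i\ge2$.

Regard the output $x_1^k$ as the $q$th query to $f_1$. After the $t$th query, choose $\mathbf e_t$ orthogonal to the earlier vectors and to the first $t$ queries. The answer to that query then involves only $\mathbf e_1,\dots,\mathbf e_t$, so the construction is consistent. At the output, $s_q=0$.

The vector $v=\sum_tt\,\mathbf e_t$ satisfies $A_1v=0$ and $\|v\|\le q^{3/2}$. Moreover,
$$\langle\nabla f_1(x_1^k)+A_1^{\mathrm T}y^k,v\rangle=\frac{l_f}4(s_q-s_0)=-\frac{l_fR}{4\sqrt q}.$$
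The Cauchy–Schwarz inequality finishes the proof. $\square$

The quantities that determine $k_0$ do not change with $k$ in this family. Hence, among bounds that are uniform in $p$, the stationarity bound of Theorem 2 is tight up to an absolute constant.

**Example 1.** Theorem 1 of [1] does not hold as stated. Take $m=p=1$, $f_i=0$, $X_i=\mathbb R$, $A_i=1$ and $d_i=0$, so that Assumptions 1 and 2 hold. In the notation of [1], start DGA at $x_i^0=1$ and $y_i^0=\lambda_i^0=0$, with any step parameters $\alpha,\eta>0$. All agents remain identical and follow
$$x^{k+1}=x^k-\alpha y^k,\qquad y^{k+1}=y^k+x^{k+1}/\eta.$$
Substitution shows that $x^kx^{k+1}+\alpha\eta(y^k)^2=1$ for every $k$. The two squared errors of [1] are $n^2(x^{k+1})^2$ and $n\alpha^2(y^k)^2$, so they cannot both tend to zero.

This is the familiar cycling of the Arrow–Hurwicz method [23]. The proof in [1] applies the three-point identity to a nonsymmetric weight matrix, for which it is not valid.

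## 6 Conclusions

For a fixed number of coupled equalities, smooth convex distributed optimization with local convex sets has the same asymptotic KKT rate as unconstrained optimization by one agent, up to an absolute constant. The squared stationarity error decays as $1/k^4$, the infeasibility decays geometrically, and a prescribed accuracy needs only polylogarithmic communication. We do not know whether the additive term in Theorem 1 can be made polynomial in $m$ while the leading constant stays absolute, or whether a single-loop method can attain this rate.
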